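\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\argmin}{argmin}

\title{A short pathwise proof of the convergence rates for stochastic inertial dynamics with Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For the stochastic inertial gradient system with Tikhonov parameter $t^{-r}$, $0<r<2$, Schindler obtained convergence rates, almost surely and in expectation, together with strong convergence to the minimizer of least norm. We give a short proof of this theorem. A change of variables turns each sample path into a solution of a forced ordinary differential equation. To estimate that solution at time $T$, we compare it on the whole interval $[t_0,T]$ with a single point, the regularized minimizer at time $T$. All assertions then follow from one pathwise inequality. The argument needs only a polynomial integrability condition on the diffusion, and it gives faster rates for the velocity and for the distance to the regularization path.
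\end{abstract}

\section{Introduction}

Let $\HH$ be a real separable Hilbert space and let $f:\HH\to\R$ be convex with Lipschitz continuous gradient. Suppose that the problem
\[
  \min_{x\in\HH} f(x)
\]
is solvable and that we wish to find its solution $x^*$ of least norm from noisy gradients. For this purpose, Schindler~\cite{schindler} studied the system
\begin{equation}\label{eq:sde}\tag{S-TRIGS}
\begin{cases}
  dX(t)=Y(t)\,dt\\
  dY(t)=\big(-\delta\sqrt{\eps(t)}\,Y(t)-\nabla f(X(t))-\eps(t)X(t)\big)\,dt+\sigma(t)\,dW(t)\\
  X(t_0)=X_0,\quad Y(t_0)=Y_0,
\end{cases}
\end{equation}
where $t_0,\delta>0$, $W$ is a Brownian motion and $\eps(t)$ decreases to zero. Write
\[
  \varphi_t:=f+\frac{\eps(t)}{2}\|\cdot\|^2,\qquad x_{\eps(t)}:=\argmin\varphi_t .
\]
The main result of that paper, \cite[Theorem 3.1]{schindler}, concerns $\eps(t)=t^{-r}$ with $0<r<2$. It assumes that
\begin{equation}\label{eq:old-noise}
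  \int_{t_1}^{+\infty} t^r\exp\Big(\frac{4(\delta-\lambda)}{2-r}\,t^{1-\frac r2}\Big)\|\sigma(t)\|_{HS}^2\,dt<+\infty
\end{equation}
for suitable $\lambda<\delta$ and $t_1\ge t_0$. It asserts that $X(t)\to x^*$ strongly a.s.\ and that, both a.s.\ and in expectation,
\begin{equation}\label{eq:old-rates}
\begin{gathered}
  f(X(t))-\min f=\mathcal O(t^{-r}),\qquad
  \|X(t)-x_{\eps(t)}\|^2=\mathcal O\big(t^{-\frac{2-r}{2}}\big),\\
  \|Y(t)\|=\begin{cases}\mathcal O\big(t^{-\frac{r+2}{4}}\big)&\text{if } \frac23\le r<2,\\ \mathcal O(t^{-r})&\text{if } 0<r<\frac23.\end{cases}
\end{gathered}
\end{equation}
The proof in~\cite{schindler} applies It\^o's formula to an energy centred at the moving point $x_{\eps(t)}$. It therefore needs the regularity of this curve and a bound on its derivative. Three coupled parameters are tuned to fix the signs of the resulting terms, and the almost sure rates are derived from martingale and semimartingale convergence theorems.

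Our aim is a proof that needs none of these steps. It rests on two observations.
\begin{itemize}
\item \emph{The noise can be subtracted.} After a correction of size $\mathcal O(t^{-2})$, almost every path of $X$ solves the deterministic equation with a forcing term of size $\mathcal O(t^{-2})$. The noise then enters the estimates only through one square-integrable random constant, so the almost sure rates and the rates in expectation are proved together. Probability is used only for Doob's maximal inequality and one integration by parts.
\item \emph{The centre of the energy need not move.} We use the Bregman distance of $\varphi_t$ to a fixed point $z$, at the price of an extra forcing term $-\nabla\varphi_t(z)$. For $z=x_{\eps(T)}$ this term is $(\eps(T)-\eps(t))z$. It is small for $t$ near $T$, and the damping suppresses the contribution of earlier times.
\end{itemize}
The outcome is Theorem~\ref{thm:main}, which holds for every $\delta>0$. It replaces the weight in~\eqref{eq:old-noise} by $t^6$, and it improves the last two rates in~\eqref{eq:old-rates} to $\mathcal O(t^{-(2-r)})$ and $\mathcal O(t^{-1})$.

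The deterministic system
\begin{equation}\label{eq:trigs}\tag{TRIGS}
  \ddot x(t)+\delta\sqrt{\eps(t)}\,\dot x(t)+\nabla f(x(t))+\eps(t)x(t)=0
\end{equation}
is due to Attouch and L\'aszl\'o~\cite{al}, who analysed it with an energy centred at $x^*$. Attouch, Balhag, Chbani and Riahi~\cite{abcr} moved the centre to $x_{\eps(t)}$ and obtained strong convergence and deterministic rates of the type~\eqref{eq:old-rates}. L\'aszl\'o~\cite{laszlo} extended this to independent exponents in the damping and the regularization. The shape of our energy and the use of strong convexity in differentiating it come from these papers. Recently, Li, He and Xiao~\cite{lhx} avoided the moving centre by returning to $x^*$. For a class of deterministic systems containing~\eqref{eq:trigs}, they prove strong convergence, $f(x(t))-\min f=o(t^{-r})$ and $\|\dot x(t)\|=o(t^{-r/2})$. These statements do not give the last two rates in~\eqref{eq:old-rates}. In discrete time, Shehu~\cite{shehu} uses an energy inequality with an arbitrary fixed centre, which he then shifts at every step. Freezing a parameter is a familiar idea for slowly varying systems, see~\cite[Section 9.6]{khalil}.

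On the stochastic side, the first-order Tikhonov flow was treated in~\cite{mfa}. The reduction of a stochastic equation to a random ordinary one is classical~\cite{doss,sussmann}, and it has been used to obtain decay rates under fading additive noise, for instance in~\cite{am}.

\section{An energy estimate for a general regularization parameter}

We work under the assumptions of~\cite{schindler}:
\begin{equation}\label{eq:A}\tag{A}
\begin{cases}
  f:\HH\to\R \text{ is convex and differentiable, and } \nabla f \text{ is $L$-Lipschitz};\\
  \argmin f \text{ is nonempty, with least norm element } x^*;\\
  \eps\in\mathcal C^1([t_0,+\infty)) \text{ is positive, nonincreasing and tends to } 0.
\end{cases}
\end{equation}
This section is deterministic. Let $x\in\mathcal C^2([t_0,+\infty),\HH)$ solve the forced equation
\begin{equation}\label{eq:ode}
  \ddot x(t)+\delta\sqrt{\eps(t)}\,\dot x(t)+\nabla\varphi_t(x(t))=g(t).
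\end{equation}
Suppose that the nonnegative function $\theta:=\frac{d}{dt}\big(1/\sqrt{\eps}\big)$ is bounded, and put
\[
  \kappa:=\frac{\delta}{3+(\delta+\sup\theta)^2}.
\]
Fix any $z\in\HH$. The Bregman distance of $\varphi_t$ to $z$ is
\[
  \psi_t(y):=\varphi_t(y)-\varphi_t(z)-\langle\nabla\varphi_t(z),y-z\rangle
  =\underbrace{f(y)-f(z)-\langle\nabla f(z),y-z\rangle}_{\ge 0}+\frac{\eps(t)}{2}\|y-z\|^2 .
\]
It is nonincreasing in $t$ and $\eps(t)$-strongly convex in $y$, and it vanishes at $y=z$. Omitting the argument $t$, we define
\begin{equation}\label{eq:energy}
  u:=\sqrt\eps\,(x-z),\qquad w:=\dot x+\kappa u,\qquad
  \En:=\psi_t(x)+\frac12\|w\|^2\ \ge\ \frac12\|u\|^2+\frac12\|w\|^2 .
\end{equation}

\begin{lem}\label{lem:energy}
With $h(t):=g(t)-\nabla\varphi_t(z)$, we have
\[
  \dot\En+\kappa\sqrt\eps\,\En\le\frac{\|h\|^2}{2\delta\sqrt\eps}\qquad\text{on }[t_0,+\infty).
\]
\end{lem}

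\begin{proof}
Let $b:=\delta-\kappa-\theta$, so that $|b|\le\delta+\sup\theta$. From~\eqref{eq:ode}, $\dot u=\sqrt\eps\,(\dot x-\theta u)$ and $\dot x=w-\kappa u$, we get
\[
  \dot w=h-\nabla\psi_t(x)-(\delta-\kappa)\sqrt\eps\,w+\kappa b\sqrt\eps\,u .
\]
Since $\partial_t\psi_t\le0$, it follows that
\begin{align*}
  \dot\En&\le\langle\nabla\psi_t(x),w-\kappa u\rangle+\langle w,\dot w\rangle\\
  &=-\kappa\langle\nabla\psi_t(x),u\rangle+\kappa\sqrt\eps\,b\langle u,w\rangle+\langle h,w\rangle-(\delta-\kappa)\sqrt\eps\,\|w\|^2 .
\end{align*}
We bound the first inner product by strong convexity and $\psi_t(z)=0$, and the other two by Young's inequality:
\begin{gather*}
  \langle\nabla\psi_t(x),u\rangle\ge\sqrt\eps\Big(\psi_t(x)+\frac12\|u\|^2\Big),\\
  b\langle u,w\rangle\le\frac12\|u\|^2+\frac{b^2}{2}\|w\|^2,\qquad
  \langle h,w\rangle\le\frac{\delta\sqrt\eps}{2}\|w\|^2+\frac{\|h\|^2}{2\delta\sqrt\eps}.
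\end{gather*}
The terms in $\|u\|^2$ cancel, leaving
\[
  \dot\En\le-\kappa\sqrt\eps\,\psi_t(x)-\frac{\sqrt\eps}{2}\big(\delta-2\kappa-\kappa b^2\big)\|w\|^2+\frac{\|h\|^2}{2\delta\sqrt\eps}.
\]
Finally, $\delta-2\kappa-\kappa b^2\ge\kappa$ by the choice of $\kappa$.
\end{proof}

\section{The power law for the regularization parameter}

We now turn to~\eqref{eq:sde} with $\eps(t)=t^{-r}$, $0<r<2$. Then $\theta(t)=\frac r2t^{\frac r2-1}$ is bounded on $[t_0,+\infty)$, as Lemma~\ref{lem:energy} requires.

Let $W$ be a cylindrical Brownian motion on $\HH$ over a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge t_0},\mathbb P)$. (For a Brownian motion with covariance operator $Q$, replace $\sigma$ by $\sigma Q^{1/2}$.) The diffusion $\sigma$ is a measurable, locally square-integrable map from $[t_0,+\infty)$ to the Hilbert--Schmidt operators on $\HH$. The initial values $X_0,Y_0$ are square-integrable and $\mathcal F_{t_0}$-measurable. In the unknowns $X$ and $Y-\int_{t_0}^{\cdot}\sigma\,dW$, the system is, path by path, an ordinary differential equation with a globally Lipschitz right-hand side. Picard iteration therefore gives a unique continuous adapted solution $(X,Y)$.

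\begin{thm}\label{thm:main}
Assume~\eqref{eq:A} with $\eps(t)=t^{-r}$, $0<r<2$. Let $\delta>0$ and suppose that
\begin{equation}\label{eq:noise}
  \int_{t_0}^{+\infty}t^6\|\sigma(t)\|_{HS}^2\,dt<+\infty .
\end{equation}
Then there are a constant $C$ and a random variable $R\ge0$ with $\mathbb E(R^2)<+\infty$ such that, almost surely, for all $t\ge t_0$,
\begin{equation}\label{eq:rates}
  f(X(t))-\min f\le\frac{CR^2}{t^r},\qquad
  \|X(t)-x_{\eps(t)}\|^2\le\frac{CR^2}{t^{2-r}},\qquad
  \|Y(t)\|\le\frac{CR}{t}.
\end{equation}
In particular, these three rates hold both a.s.\ and in expectation. Moreover, $X(t)\to x^*$ strongly a.s.
\end{thm}

\begin{proof}
Throughout, $C$ denotes constants that depend only on $r,\delta,L$ and $t_0$.

\medskip\noindent\emph{Step 1: subtracting the noise.} Set
\[
  M(t):=\int_{t_0}^t\tau^3\sigma(\tau)\,dW(\tau),\qquad
  R:=\|X_0\|+\|Y_0\|+\|x^*\|+\sup_{t\ge t_0}\|M(t)\| .
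\]
By~\eqref{eq:noise} and Proposition~\ref{prop:integral}, $\mathbb E(R^2)<+\infty$, and $\eta(t):=t^{-3}M(t)$ satisfies $d\eta=-\frac3t\eta\,dt+\sigma\,dW$. Hence the stochastic integrals cancel in $Y-\eta$:
\begin{equation}\label{eq:cancel}
  d(Y-\eta)=\Big(-\delta\sqrt\eps\,Y-\nabla\varphi_t(X)+\frac3t\eta\Big)dt .
\end{equation}
From now on we fix a sample path outside a null set, so that $R<+\infty$ and the equations hold for all $t$. Define
\[
  x(t):=X(t)+\int_t^{+\infty}\eta(\tau)\,d\tau .
\]
Then $\dot x=Y-\eta$, and $\|\eta(t)\|\le Rt^{-3}$ gives
\begin{equation}\label{eq:close}
  \|x(t)-X(t)\|\le Rt^{-2},\qquad \|\dot x(t)-Y(t)\|\le Rt^{-3}.
\end{equation}
By~\eqref{eq:cancel}, $x$ is of class $\mathcal C^2$ and solves~\eqref{eq:ode} with
\[
  g=\Big(\frac3t-\delta\sqrt\eps\Big)\eta+\nabla\varphi_t(x)-\nabla\varphi_t(X).
\]
As $\nabla\varphi_t$ is $(L+t_0^{-r})$-Lipschitz, we have $\|g(t)\|\le CRt^{-2}$.

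\medskip\noindent\emph{Step 2: freezing the centre.} Fix $T\ge t_0$ and form the energy~\eqref{eq:energy} with $z:=x_{\eps(T)}$. We claim that
\begin{equation}\label{eq:claim}
  \En(T)\le CR^2T^{-2}.
\end{equation}
By Lemma~\ref{lem:tikhonov}, $\|z\|\le R$. Together with~\eqref{eq:close} and $\psi_{t_0}(y)\le\frac12(L+t_0^{-r})\|y-z\|^2$, this yields $\En(t_0)\le CR^2$. Since $\nabla\varphi_T(z)=0$, we have $\nabla\varphi_t(z)=(t^{-r}-T^{-r})z$, and the mean value theorem gives
\begin{equation}\label{eq:h}
  \|h(t)\|\le CR\big(t^{-2}+t^{-r-1}(T-t)\big)\qquad\text{for }t\in[t_0,T].
\end{equation}
Put $s:=T^{-r/2}(T-t)$ and let $s_0$ be its value at $t=t_0$. On $[t_0,T]$ we have $\sqrt\eps\ge T^{-r/2}$ and $\En\ge0$, so Lemma~\ref{lem:energy} implies $\frac{d}{dt}(e^{-\kappa s}\En)\le\frac{1}{2\delta}T^{r/2}e^{-\kappa s}\|h\|^2$. We integrate, change the variable from $t$ to $s$ and multiply by $T^2$:
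\begin{equation}\label{eq:integrated}
  T^2\En(T)\le T^2e^{-\kappa s_0}\En(t_0)+\frac1{2\delta}\int_0^{s_0}e^{-\kappa s}\big(T^{1+\frac r2}\|h\|\big)^2\,ds .
\end{equation}
Let $q:=1-\frac r2>0$. Then $s=T^q-tT^{-r/2}\ge T^q-t^q$, and therefore
\[
  T/t\le\big(1+s/t_0^{\,q}\big)^{1/q}\le C(1+s)^{1/q}.
\]
In particular $T\le C(1+s_0)^{1/q}$, and by~\eqref{eq:h},
\[
  T^{1+\frac r2}\|h(t)\|\le CR\big(T^{-q}(T/t)^2+s\,(T/t)^{r+1}\big)\le CR\,(1+s)^{1+3/q}.
\]
For every $m$, the function $e^{-\kappa s}(1+s)^m$ is bounded and integrable on $[0,+\infty)$. Thus both terms on the right of~\eqref{eq:integrated} are at most $CR^2$, which proves~\eqref{eq:claim}.

\medskip\noindent\emph{Step 3: reading off the rates.} All functions are now evaluated at the arbitrary time $T$. By~\eqref{eq:energy} and~\eqref{eq:claim}, $\|u\|+\|w\|\le CR/T$. Hence
\[
  \|x-x_{\eps(T)}\|=T^{\frac r2}\|u\|\le CR\,T^{\frac r2-1},\qquad \|\dot x\|=\|w-\kappa u\|\le CR/T .
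\]
With~\eqref{eq:close}, these give the last two bounds in~\eqref{eq:rates}. Lemma~\ref{lem:tikhonov} then shows that $\|X-x^*\|\le CR$ and that $X(T)\to x^*$ as $T\to+\infty$.

For the function values, $\nabla\varphi_T(z)=0$ means that $\psi_T=\varphi_T-\min\varphi_T$. Consequently,
\[
  f(x)\le\varphi_T(x)\le\varphi_T(x^*)+\En(T)\le\min f+CR^2T^{-r}.
\]
By convexity, $\nabla f(x^*)=0$ and~\eqref{eq:close},
\[
  f(X)-f(x)\le\langle\nabla f(X),X-x\rangle\le L\|X-x^*\|\,\|X-x\|\le CR^2T^{-2}.
\]
Adding the last two displays gives the first bound in~\eqref{eq:rates}.
\end{proof}

\begin{rmk}
Theorem~\ref{thm:main} contains \cite[Theorem 3.1]{schindler}. Since $\lambda<\delta$ and $r<2$, the weight in~\eqref{eq:old-noise} eventually exceeds $t^6$, so~\eqref{eq:old-noise} implies~\eqref{eq:noise}. The bounds~\eqref{eq:rates} and their expectations imply~\eqref{eq:old-rates}, because $2-r>\frac{2-r}{2}$, $1>\frac{r+2}{4}$, and $1>r$ when $r<\frac23$. The estimate for the energy with a moving centre, \cite[Theorem 2.3]{schindler}, is bypassed rather than reproved. The weight $t^6$ was chosen for convenience and is not claimed to be optimal.
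\end{rmk}

\appendix
\section{Appendix}

We record the two classical facts used above. The first concerns the regularized minimizers.

\begin{lem}\label{lem:tikhonov}
Under~\eqref{eq:A}, $\|x_{\eps(t)}\|\le\|x^*\|$ for all $t\ge t_0$, and $x_{\eps(t)}\to x^*$ strongly as $t\to+\infty$.
\end{lem}

\begin{proof}
The inequality $\varphi_t(x_{\eps(t)})\le\varphi_t(x^*)$ gives
\[
  0\le f(x_{\eps(t)})-\min f\le\frac{\eps(t)}2\big(\|x^*\|^2-\|x_{\eps(t)}\|^2\big).
\]
This proves the norm bound and shows that $f(x_{\eps(t)})\to\min f$. By weak lower semicontinuity, every weak sequential cluster point of $x_{\eps(t)}$ as $t\to+\infty$ is a minimizer of norm at most $\|x^*\|$, and so equals $x^*$. Thus $x_{\eps(t)}\rightharpoonup x^*$, and $\|x_{\eps(t)}-x^*\|^2\le2\langle x^*,x^*-x_{\eps(t)}\rangle\to0$.
\end{proof}

The second concerns stochastic integrals of deterministic functions, see~\cite[Chapters 3 and 4]{dpz}. The inequality below is Doob's maximal inequality combined with the It\^o isometry. The identity is integration by parts, applied to each coordinate of $M$.

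\begin{prop}\label{prop:integral}
Let $\Phi$ be a measurable map from $[t_0,+\infty)$ to the Hilbert--Schmidt operators on $\HH$ with $\int_{t_0}^{+\infty}\|\Phi\|_{HS}^2\,dt<+\infty$. Then $M(t):=\int_{t_0}^t\Phi\,dW$ is a continuous $\HH$-valued martingale and
\[
  \mathbb E\Big(\sup_{t\ge t_0}\|M(t)\|^2\Big)\le4\int_{t_0}^{+\infty}\|\Phi(t)\|_{HS}^2\,dt .
\]
For every deterministic $\rho\in\mathcal C^1([t_0,+\infty),\R)$, one has $d(\rho M)=\dot\rho M\,dt+\rho\,\Phi\,dW$.
\end{prop}

\end{document}
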